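# THE MULTIFACILITY WEBER PROBLEM WITH EXPECTED DISTANCES: APERIODIC OPTIMA FOR ROTATED COPIES OF ONE CONVEX POLYGON

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Uniform demand in the plane is served by congruent regional facilities, each with the same opening cost. Every customer uses the facility at least expected Euclidean distance, and the total cost per unit area is minimized. We prove that, if facilities may be rotated as well as translated, there is a convex polygon, as small and as nearly circular as desired, which has optimal layouts but no periodic one. For another convex polygon it is undecidable whether finitely many given facilities belong to an optimal periodic layout. If only translations are allowed, a lattice is optimal for every facility, of any shape, that is sufficiently small for the given opening cost.*

Keywords: Location theory, regional facilities, expected distances, aperiodic tilings.

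## 1. INTRODUCTION

The hexagonal market area is one of the oldest conclusions of Location Theory. Its mathematical basis is the moment theorem of L. Fejes Tóth [11]: if demand is uniform and cost increases with the Euclidean distance to a point facility, no arrangement of the same density beats the triangular lattice. Bollobás and Stern [2] studied the economic model. Stability results are given in [10, 13], and hexagonal optimality for other location objectives is studied in [3, 6].

Parks, ports and industrial estates are not points. Drezner [9] located a circular facility by its expected distance to the demand. Carrizosa, Conde, Muñoz-Márquez and Puerto [4] allowed an arbitrary compact shape and showed that convexity, existence and localization carry over from the classical Weber problem; see also [5]. Their notation provides for several facilities, but their results concern one. It is natural to ask whether the theory for many facilities carries over as well. For discs it does, by the moment theorem. For other shapes one might expect a distorted honeycomb, or at least some repeating pattern.

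We show that the answer depends on whether the planner may turn the facilities. Throughout, demand is uniform, distances are Euclidean and each facility has a fixed opening cost.

* With translations only, as in [4], a lattice is exactly optimal for every sufficiently small facility. No convexity or symmetry is needed.
* With rotations, there are arbitrarily small, nearly circular convex polygons for which the optimum is attained, but by no periodic layout. In fact, the matching rules of any set of Wang tiles that tiles the plane can be built into the shape of one convex polygon.

In the aperiodic optima that we construct, the facilities stand on a triangular lattice, and it is their orientations that never repeat periodically. We know of no earlier example in which identical facilities and uniform planar demand force aperiodicity. A single tile can force it [18], but by Rao's computer-assisted classification [16] a single convex polygonal tile cannot. A similar contrast between translations and rotations was recently found for tilings by one disconnected polyomino [19].

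Several ideas are borrowed. Aperiodic tiles go back to Berger [1], and Radin [15] turned them into ground states by designing the interaction between particles. Storing many tile types in the rotations of one nearly round piece is an idea of Demaine *et al.* [7]. Here, however, the interaction is prescribed by the expected distance, and only a convex outline can be chosen. The approximation property that overcomes this is akin to that of Dipierro, Savin and Valdinoci [8]. Our cancelling terms play the role of the null Lagrangians used for elastic lattices, as in [12].

Section 2 states the model, and Section 3 reduces it to an inequality for one facility and its neighbours. Section 4 treats translations, and Section 5 contains the main theorem.

## 2. FORMULATION AND NOTATION

We identify $\mathbb R^2$ with $\mathbb C$ and write $|V|$ for the area of a set $V$. A facility is a compact set $F$ with a probability measure $Q$. Its expected distance to a point $y$ is

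$$\psi(y)=\int_F|y-f|\,dQ(f).$$

We write $\psi_F$ when $Q$ is uniform on $F$.

A *layout* $X$ is a family of motions $g_i(z)=x_i+e^{\mathrm i\theta_i}z$, with finitely many *pivots* $x_i$ in each bounded set. Facility $i$ occupies $g_i(F)$ and has expected distance $\psi_i=\psi\circ g_i^{-1}$. Its *market area* $M_i$ is the set where $\psi_i=\min_j\psi_j$. The *frame* of $i$ is the coordinate system given by $g_i^{-1}$.

In the *translation model* all $\theta_i$ are zero, and in the *rotation model* they are free. Facilities may overlap, although they do not in the aperiodic optima below.

Let $\mu>0$ be the opening cost and $D_T=[-T/2,T/2]^2$. Define

$$K_T(X)=\int_{D_T}\min_{i:\,x_i\in D_T}\psi_i(y)\,dy+\mu\,\#\{i:x_i\in D_T\},\qquad K(X)=\limsup_{T\to\infty}\frac{K_T(X)}{T^2}.$$

A layout is *optimal* if it minimizes $K$ in the model considered. In the notation of [4], this is the problem $G/U/n/F/D/\|\cdot\|_2$, with $n$ free and $D$ growing to the plane.

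A layout is *periodic* if it is invariant under two independent translations. If a period cell $\Omega$ contains $n$ facilities, then

$$K(X)=\frac1{|\Omega|}\Big(\int_\Omega\min_i\psi_i+\mu n\Big).$$

Repeating the part of any layout that lies in $D_T$ gives a periodic layout of cost at most $K_T(X)/T^2$. Hence *a lower bound for periodic layouts holds for all layouts*. Multiplying all lengths by $t$ and $\mu$ by $t^3$ gives an equivalent problem.

We shall perturb the following reference problem. Fix $0\le a<1$, and let $\psi^\circ$ be the expected distance to the uniform disc of radius $a$ centred at $0$, which is a point if $a=0$. As a function of $r=|y|$, it is convex, strictly increasing, at least $r$, and smooth for $r>a$.

Let $H$ be the regular hexagon centred at $0$ with side $\Gamma=\{1+\mathrm i\tau:|\tau|\le1/\sqrt3\}$ and circumradius $R=2/\sqrt3$. Let $\lambda^\circ$ be the mean of $\psi^\circ$ on $\Gamma$, and put

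$$\mu^\circ=\int_H(\lambda^\circ-\psi^\circ)>0.$$

Fix $r_0\in(a,1)$ and set

$$B=\{|z|\le r_0\},\qquad \mathcal A=\{r_0\le|z|\le2\},\qquad \|h\|=\sup_{\mathbb C}|h|+\|h\|_{C^4(\mathcal A)}.$$

We call a triple $\Pi=(\psi,\lambda,\mu)$ the *data*; here $\lambda$ is a candidate for the optimal cost. The distance between data is $\|\psi-\psi'\|+|\lambda-\lambda'|+|\mu-\mu'|$, and $\Pi^\circ=(\psi^\circ,\lambda^\circ,\mu^\circ)$. The letters $C,\kappa$ denote positive constants independent of the layout.

## 3. PROPERTIES

Consider a layout with distinct pivots and bounded Voronoi cells. Let $V_i$ be the ordinary Voronoi cell of $x_i$, and $k_i$ its number of sides. Two facilities are *neighbours* if their cells share a side.

If $k_i=6$, the *star* $q_i$ is the counterclockwise list of the six motions $g_i^{-1}g_j$ of the neighbours. Let $w=(w_0,\dots,w_5)$ be their pivots, and let $u_i$ be the Euclidean distance from $w$ to the set of *regular* lists $(2e^{\mathrm i(\theta+k\pi/3)})_{k}$. If $k_i\ne6$, put $u_i=\infty$.

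We first prove the form of the stable moment theorem that we need; compare [10, 13].

PROPERTY 3.1: *There are $\beta,\kappa>0$ such that*

$$\Delta_i:=\int_{V_i}(\psi_i^\circ-\lambda^\circ)+\mu^\circ+\beta(k_i-6)\ \ge\ \kappa\min(u_i^2,1)\,(k_i+|V_i|).$$

*Proof:* Put $G(\rho)=\int_\rho^R(\psi^\circ(r)-\lambda^\circ)\,r\,dr$. Since $\psi^\circ(1)<\lambda^\circ<\psi^\circ(R)$, the function $G$ first increases and then decreases. It is positive on an interval $(r_-,R)$ and negative outside its closure, and $G'(R)<0$. For $0<p\le R$ let

$$M(p)=\int_{|t|\le\arccos(p/R)}G(p\sec t)\,dt=\int_{|z|\le R,\ \operatorname{Re}z\ge p}(\psi^\circ-\lambda^\circ).$$

Then

$$M'(p)=-2\sqrt{R^2-p^2}\,\Big(\int_0^1\psi^\circ\big(\sqrt{p^2(1-s^2)+R^2s^2}\,\big)ds-\lambda^\circ\Big).$$

The last factor increases strictly, and it vanishes at $p=1$ with positive derivative. Thus $M$ has a unique maximum $\beta=M(1)>0$, and $M''(1)<0$.

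A side of $V_i$ at distance $p$ from $x_i$ has the polar equation $r=p\sec t$, $t_1\le t\le t_2$. Integrating in polar coordinates over $V_i$ and over $H$ gives

$$\Delta_i=\sum_{\text{sides}}\Big(\beta-\int_{t_1}^{t_2}G(p\sec t)\,dt\Big).\tag{1}$$

The integral is at most $0$ if $p\ge R$, and at most $M(p)$ if $r_-\le p<R$. If $p<r_-$, the integrand is positive on two intervals, and the best choice of $[t_1,t_2]$ is one of them or their convex hull. The hull gives $M(p)$. One interval gives

$$\int_{r_-}^R\frac{G(\rho)\,p}{\rho\sqrt{\rho^2-p^2}}\,d\rho\le\frac{M(r_-)}2\le\frac\beta2,$$

because the left side increases with $p$.

So each term of (1) is nonnegative, and it vanishes only at $(p,t_1,t_2)=(1,-\pi/6,\pi/6)$. Along a sequence on which the term tends to zero we have $p\to1$. Truncating the intervals to $[-\pi/3,\pi/3]$ then decreases the term, so compactness gives convergence to that triple.

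The minimum is nondegenerate. The Hessian in $(t_1,t_2)$ is positive definite since $G'(R)<0$, and its Schur complement is $-M''(1)$. Hence each term is at least

$$\kappa\min\{1,\ (p-1)^2+(t_1+\pi/6)^2+(t_2-\pi/6)^2\}.$$

The angles $t_2-t_1$ add up to $2\pi$. If $\Delta_i$ is below a small constant, it follows that $k_i=6$, $|V_i|\le C$ and $u_i^2\le C\Delta_i$, which proves the claim in that case.

In all cases at most twelve sides subtend an angle of $\pi/6$ or more, so $k_i\le12+C\Delta_i$. Also $|V_i|\le C+\Delta_i$, since $\psi^\circ(r)\ge r$. These bounds prove the claim when $\Delta_i$ is above that constant. □

Fix a small $\delta>0$. Facility $i$ is *inner* if $u_i\le\delta$ and $u_j\le\delta$ for all its neighbours $j$. Let $\mathcal G$ be the set of inner facilities.

PROPERTY 3.2: *Let $\delta$ and $\|\psi-\psi^\circ\|$ be small, and let $i$ be inner. Then $M_i$ lies in the disc of radius $1.3$ about $x_i$, and only $i$ and its neighbours serve points of that disc. In the frame of $i$, the set $M_i$ contains $B$ and is bounded by six arcs $r=\rho_k(\theta)$, $\vartheta_k\le\theta\le\vartheta_{k+1}$. The functions $\rho_k$ and $\vartheta_k$, and the integral*

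$$E(\psi,q_i)=\int_{M_i\setminus B}\psi,$$

*are jointly of class $C^4$ in the star and in $\psi|_{\mathcal A}\in C^4(\mathcal A)$.*

*Proof:* The Delaunay triangles incident to the six neighbours form a small perturbation of a patch of 24 equilateral triangles. They cover the disc of radius $3$ about $x_i$, and their outer vertices lie outside it. So this disc contains only seven pivots.

At distance at most $1.3$ from $x_i$, every non-neighbour therefore loses to $i$ by a fixed margin for $\psi^\circ$. At distance at least $1.3$, some neighbour beats $i$ by a fixed margin. Both statements persist for $\psi$.

In the same way, within that disc the comparison with a neighbour $j$ can change only in a thin strip around the bisector. There both costs are evaluated in the interior of $\mathcal A$, and $\psi_i-\psi_j$ has positive radial derivative. The implicit function theorem gives $\rho_k$. It also gives $\vartheta_k$, because consecutive bisectors cross transversally. The stated regularity holds because $(\psi,z)\mapsto\psi(z)$ is of class $C^4$ on $C^4(\mathcal A)\times\operatorname{int}\mathcal A$. □

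Define the *local excess* of a star $q$ with Voronoi cell $V(q)$ by

$$\Lambda(q)=E(\psi,q)+\int_B\psi+\mu-\lambda|V(q)|.$$

For the reference data, $\Lambda^\circ(q_i)=\Delta_i\ge\kappa u_i^2$, and $\Lambda^\circ$ vanishes on regular stars.

A *transfer of size $\eta$* assigns numbers $t_{ij}\in[-\eta,\eta]$ to the inner facilities $i$ and their neighbours $j$, with $t_{ij}=-t_{ji}$ when both are inner. All our transfers are given by local rules, so they respect periods. For a periodic layout, sums over $i$ run over one period, and we put

$$b(X)=\sum_{i\notin\mathcal G}(k_i+|V_i|).$$

THEOREM 3.1: *For every small $\delta$ there is $\eta>0$ with the following property. If $\Pi$ is within $\eta$ of $\Pi^\circ$, then every periodic layout with distinct pivots and every transfer of size $\eta$ satisfy*

$$|\Omega|\,(K(X)-\lambda)\ \ge\ \sum_{i\in\mathcal G}\Big(\Lambda(q_i)+\sum_jt_{ij}\Big)+\eta\,b(X).\tag{2}$$

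*Proof:* Let $U_\psi$ be the part of $\Omega$ outside the market areas of the inner facilities. Then

$$S(\Pi):=|\Omega|(K(X)-\lambda)-\sum_{i\in\mathcal G}\Lambda(q_i)=\int_{U_\psi}\min_i\psi_i+\sum_{i\notin\mathcal G}(\mu-\lambda|V_i|).$$

Euler's formula gives $\sum_i(k_i-6)\le0$, so $S(\Pi^\circ)\ge\sum_{i\notin\mathcal G}\Delta_i$. A non-inner facility with $u_i\le\delta$ has bounded $k_i+|V_i|$ and has a neighbour $j$ with $u_j>\delta$. Each such $j$ has $k_j$ neighbours. Property 3.1 thus gives $S(\Pi^\circ)\ge\kappa b(X)$.

There are at most $b(X)$ neighbouring pairs with $i\in\mathcal G$ and $j\notin\mathcal G$. By Property 3.2, the sets $U_\psi$ and $U_{\psi^\circ}$ differ only within the symmetric differences of $M_i$ and $V_i$ for these $i$. Each of these has area $O(\|\psi-\psi^\circ\|)$, and the costs are bounded on it. Since $|U_{\psi^\circ}|\le b(X)$, we get

$$|S(\Pi)-S(\Pi^\circ)|\le C\eta\,b(X).$$

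The transfers cancel except on the same pairs, so their sum is at most $\eta\,b(X)$. It suffices to take $(C+2)\eta\le\kappa$. □

A periodic layout with coincident pivots is a limit of layouts with the same periods, distinct pivots and $b\ge3$. So when the bracket in (2) is always nonnegative, such a layout has $K>\lambda$. We may therefore assume that pivots are distinct.

## 4. THE $G/U/n/F/D/\|\cdot\|_2$ MODEL WITH TRANSLATIONS

THEOREM 4.1: *Let $0\le a<1$. If $\|\psi-\psi^\circ\|+|\mu-\mu^\circ|$ is sufficiently small, the translation model has an optimal layout whose pivots form a lattice.*

*Proof:* A star is now just a list $w\in\mathbb C^6$, and $\Lambda$ is invariant under cyclic shifts. Write $w_k=\sum_{l\in\mathbb Z_6}z_le^{\mathrm ikl\pi/3}$. The stars of lattices are those with $z_l=0$ for $l\ne\pm1$. They satisfy $w_{k+3}=-w_k$ and $w_{k-1}+w_{k+1}=w_k$.

Let $\Sigma_\theta$ be the set of stars with $\arg z_1=\theta$ and $u\le\delta$. It is a ball in a hyperplane, and $u$ is the distance to its centre. Since $\Lambda^\circ\ge\kappa u^2$, we can choose $\delta$ so that the Hessian of $\Lambda^\circ$ on each $\Sigma_\theta$ is uniformly positive definite.

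For $\Pi$ near $\Pi^\circ$, the function $\Lambda$ then has a unique minimizer among the lattice stars of $\Sigma_\theta$. This minimizer lies near the centre and is of class $C^3$ in $\theta$ and $\Pi$. By shift invariance it has the form

$$w_k=\gamma(\theta+k\pi/3),\qquad\gamma(\theta+\pi)=-\gamma(\theta),$$

and the gradient of $\Lambda$ there is $(p(\theta+k\pi/3))_k$ for a vector function $p$. As $\Pi\to\Pi^\circ$, we have $\gamma\to2e^{\mathrm i\theta}$ and $p\to0$ in $C^3$.

We remove the non-lattice part of this gradient by a transfer. Put

$$p_e(\theta)=\tfrac12\big(p(\theta)+p(\theta+\pi)\big),\qquad p_3(\theta)=\tfrac16\sum_{k=0}^5(-1)^kp(\theta+k\pi/3).$$

These are the components of the gradient with Fourier indices $l\in\{0,2,4\}$ and $l=3$. With a dot for the real scalar product, define for $s>0$

$$\varphi(s\gamma(\theta))=-\tfrac12\int_\theta^{\theta+\pi}p_e\cdot\gamma'+(s-1)\,p_e(\theta)\cdot\gamma(\theta),\qquad \chi(s\gamma(\theta))=\tfrac13p_3(\theta).$$

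Both functions are odd, and $\nabla\varphi(\gamma(\theta))=p_e(\theta)$. For the neighbour $j$ in position $k$ set

$$t_{ij}=-\varphi(w_k)+\chi(w_k)\cdot(w_{k-1}+w_{k+1}-w_k).$$

The last vector is the sum of the pivots of the two common neighbours of $i$ and $j$, minus $x_i+x_j$. It is symmetric in $i$ and $j$, so $t_{ij}=-t_{ji}$. Each $t_{ij}$ tends to zero in $C^2$ as $\Pi\to\Pi^\circ$.

The function $\widetilde\Lambda=\Lambda+\sum_jt_{ij}$ equals $\Lambda$ on lattice stars. At the minimizer above, its gradient is $((p-p_e-p_3)(\theta+k\pi/3))_k$, which is orthogonal to all modes $l\ne\pm1$. Its derivative also vanishes along the lattice directions in $\Sigma_\theta$. Since $\widetilde\Lambda$ is convex on $\Sigma_\theta$, this lattice star minimizes it on all of $\Sigma_\theta$.

Let $m(\Pi)$ be the least of these minima over $\theta$. It is continuous and strictly decreasing in $\lambda$, and $m(\Pi^\circ)=0$. We can therefore choose $\lambda$ near $\lambda^\circ$ with $m(\Pi)=0$. Theorem 3.1 gives $K\ge\lambda$ for all layouts, and a lattice attaining $m(\Pi)$ has $K=\lambda$. □

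COROLLARY 4.1: *There is an absolute constant $\varepsilon_0>0$ such that a lattice is optimal in the translation model for every compact $F$ and every $Q$ with $\operatorname{diam}F\le\varepsilon_0\mu^{1/3}$.*

*Proof:* Take $a=0$, rescale so that $\mu=\mu^\circ$, and place the origin in $F$. Then $\|\psi-\psi^\circ\|\le C\operatorname{diam}F$. □

## 5. THE $U/U/n/F/D/\|\cdot\|_2$ MODEL WITH ROTATIONS

Let $N=6m$ with $m\ge1$, and let $\mathcal R\subset\mathbb Z_N\times\mathbb Z_N$ be any symmetric relation. For neighbours $i,j$, let $\alpha_{ij}$ be the direction of $x_j-x_i$ in the frame of $i$. Let $2\pi s_{ij}/N$ be a nearest multiple of $2\pi/N$ to $\alpha_{ij}$. We call $s_{ij}\in\mathbb Z_N$ the *label* that $i$ shows to $j$.

A layout is *$\mathcal R$-perfect* if its pivots are distinct and form an equilateral triangular lattice of spacing $2$, and all neighbours satisfy

$$\alpha_{ij}=2\pi s_{ij}/N,\qquad(s_{ij},s_{ji})\in\mathcal R.$$

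THEOREM 5.1: *Let $0<a<1$ and let $\mathcal R$ be as above. There are a convex polygon $F$, arbitrarily close to the disc of radius $a$, an opening cost $\mu$, arbitrarily close to $\mu^\circ$, and a number $\lambda$ such that, in the rotation model with the uniform measure on $F$:*

1. *every layout has $K\ge\lambda$;*
2. *every $\mathcal R$-perfect layout has $K=\lambda$;*
3. *every periodic layout with $K=\lambda$ is $\mathcal R$-perfect.*

*One may instead take $F$ with a smooth boundary of positive curvature.*

We perturb the disc twice. The first perturbation locks the orientations to multiples of $2\pi/N$. The second charges for pairs of labels outside $\mathcal R$ and leaves the pairs in $\mathcal R$ exactly tied. The ties must hold for first derivatives too, since otherwise small displacements could favour some patterns over others.

For an inner facility put

$$A_i=\sum_j(1-\cos N\alpha_{ij}),\qquad A_i'=\sum_j(1-\cos N\alpha_{ji}),\qquad d_i^2=u_i^2+A_i+A_i'.$$

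Stars with $d=0$ are called *ideal*. There are finitely many, and $d$ is comparable to the distance to the nearest one. Near an ideal star, the six vectors

$$\xi_{ij}=\big(|x_j-x_i|-2,\ \ \alpha_{ij}-2\pi s_{ij}/N,\ \ \alpha_{ji}-2\pi s_{ji}/N\big)$$

are coordinates for the star.

We shall use the expansion

$$|z-y|=|z|\sum_{k,l\ge0}c_kc_l\,(y/z)^k(\bar y/\bar z)^l,\qquad|y|<|z|,\tag{3}$$

where $c_k\ne0$ are the Taylor coefficients of $\sqrt{1-x}$.

PROPERTY 5.1: *After an arbitrarily small change of $a$, there is a region $F^*=\{r\le\varrho(\theta)\}$, with $\varrho$ smooth and arbitrarily close to $a$ in $C^2$, and there are data $\Pi^*=(\psi^*,\lambda^*,\mu^*)$, with $\psi^*=\psi_{F^*}$, arbitrarily close to $\Pi^\circ$, such that:*

*(a) $\varrho$ is even, has period $2\pi/N$, equals $a$ on an interval, and is not constant;*

*(b) $\partial_1\psi^*$, $\partial_2\psi^*$ and $\partial_\theta\psi^*$ are linearly independent on every subsegment of $\Gamma$;*

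*(c) for some $\kappa^*>0$ and a transfer $t^*$ of arbitrarily small size,*

$$\Lambda^*(q_i)+\sum_jt^*_{ij}\ge\kappa^*d_i^2,$$

*and the left side vanishes on ideal stars.*

*Proof:* Take $\varrho=a+\varepsilon f$. The expected distance is smooth in $\varepsilon$ with values in $C^4(\mathcal A)$. Let $h$ be its derivative at $\varepsilon=0$, and put $I(\alpha)=\int_{e^{\mathrm i\alpha}H\setminus B}h$.

For $f=\cos N\theta$, formula (3) gives

$$h(re^{\mathrm i\theta})=2\cos N\theta\sum_{l\ge0}c_lc_{l+N}\,a^{N+2l-1}r^{1-N-2l}.$$

Thus $\partial_\theta h\not\equiv0$ on $\Gamma$, and $I(\alpha)=I(0)\cos N\alpha$. The number $I(0)$ is a power series in $a$. Its coefficients are nonzero multiples of

$$\int_1^Rr^{1-N-2l}\omega(r)\,dr,\qquad\text{where }\ \omega(r)=\int_{H\cap\{|z|=r\}}\cos N\theta\,ds.$$

The function $\omega$ is nonzero just below $R$. By Weierstrass' theorem the coefficients are not all zero. We change $a$ slightly so that $I(0)\neq0$, and choose the sign of $f=\pm\cos N\theta$ so that $I(0)<0$.

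Now multiply $f$ by a smooth cutoff with the same symmetries, which vanishes on short intervals and changes $f$ very little in $L^1$. This changes $h$ very little in $C^4(\mathcal A)$. We obtain (a), and we still have $\partial_\theta h\not\equiv0$ on $\Gamma$. Since $I$ remains even and of period $2\pi/N$, we also have

$$I(\alpha)-I(0)\ge\kappa(1-\cos N\alpha).\tag{4}$$

Keep this $f$ and let $\varepsilon>0$ be small.

On $\Gamma$, the function $\partial_1\psi^*$ is even and positive, while $\partial_2\psi^*$ and $\partial_\theta\psi^*$ are odd. An endpoint of $\Gamma$ lies on an axis of symmetry of $F^*$, so there $\partial_\theta\psi^*=0$ but $\partial_2\psi^*\ne0$. Moreover $\partial_\theta\psi^*=\varepsilon\partial_\theta h+O(\varepsilon^2)$ is not identically zero. The three functions are thus independent on $\Gamma$. They are real analytic, which gives (b).

For (c), Taylor's formula and Property 3.2 give

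$$E(\psi^*,q_i)=E(\psi^\circ,q_i)+\varepsilon P_1(q_i)+\varepsilon\sum_j\tau_{ij}+\varepsilon^2P_2(q_i).$$

Here $P_2$ is bounded in $C^2$ uniformly in $\varepsilon$, and, with $h_i=h\circ g_i^{-1}$,

$$P_1(q)=\int_{V(q)\setminus B}h,\qquad\tau_{ij}=\int_{V_i\cap V_j}\frac{\psi_i^\circ\,(h_j-h_i)}{|\nabla(\psi_i^\circ-\psi_j^\circ)|}\,ds=-\tau_{ji}.$$

Both $P_1$ and $P_2$ are invariant under reflection and under turning any one frame by $2\pi/N$. Turning the central frame by $\pi/3$ permutes the coordinates $\xi_{ij}$ cyclically. Reflection reverses their order and changes the signs of the angles. So at an ideal star, the differentials of $P_1$ and $P_2$ are multiples of that of $\sum_j|x_j-x_i|$, and hence of that of $|V(q)|$.

Subtract from $P_1,P_2$ affine functions of $|V(q)|$, with bounded coefficients, so that the results $\widetilde P_1,\widetilde P_2$ vanish with their gradients at all ideal stars. Absorb these affine functions, and the change in $\int_B\psi$, into $\lambda^*$ and $\mu^*$. Then

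$$\Lambda^*-\varepsilon\sum_j\tau_{ij}=\Lambda^\circ+\varepsilon\widetilde P_1+\varepsilon^2\widetilde P_2,\qquad\widetilde P_2\ge-Cd^2.$$

Let the nearest regular list have angle $\alpha$ modulo $2\pi/N$, with $|\alpha|\le\pi/N$. At that list, $\widetilde P_1$ equals $I(\alpha)-I(0)$ and its gradient is $O(|\alpha|)$. By (4), $\widetilde P_1\ge\kappa\alpha^2-C|\alpha|u-Cu^2$. As $A\le C(\alpha^2+u^2)$, it follows that $\widetilde P_1\ge\kappa_1A-Cu^2$ for some $\kappa_1>0$. Set

$$t^*_{ij}=-\varepsilon\tau_{ij}+\tfrac12\varepsilon\kappa_1(\cos N\alpha_{ij}-\cos N\alpha_{ji}).$$

For small $\varepsilon$ we obtain

$$\Lambda^*+\sum_jt^*_{ij}\ge(\kappa-C\varepsilon)u^2+\tfrac12\varepsilon\kappa_1(A+A')-C\varepsilon^2d^2\ge\tfrac14\varepsilon\kappa_1d^2.$$

The left side vanishes when $d=0$. □

We now fix $F^*\subset\operatorname{int}B$, with positive curvature, so that the size of $t^*$ and the distance from $\Pi^*$ to $\Pi^\circ$ are less than $\eta/2$.

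The boundary of $F^*$ is deliberately not analytic. Because of this, its deformations can imitate any change of the expected distance on $\mathcal A$. For smooth $f$ with $\int f\varrho\,d\theta=0$, the derivative of $\psi_F$ when $\varrho$ is varied in the direction $f$ is

$$h_f(z)=\frac1{|F^*|}\int_0^{2\pi}|z-\varrho(\theta)e^{\mathrm i\theta}|\,f(\theta)\varrho(\theta)\,d\theta.$$

PROPERTY 5.2: *The functions $h_f$ form a dense subspace of $C^4(\mathcal A)$.*

*Proof:* Let a continuous linear functional $\ell$ vanish on all $h_f$. The function $y\mapsto\ell(|\cdot-y|)$ is real analytic for $|y|<r_0$ and is constant on $\partial F^*$. Let $U$ be this function minus that constant.

Suppose $U\not\equiv0$. Near the circle $r=a$ write $U=(r-a)^kU_1(r,\theta)$, with $U_1$ analytic and $U_1(a,\cdot)\not\equiv0$. Let $\theta_0$ be an endpoint of a maximal interval on which $\varrho=a$. Then $\varrho-a$ vanishes to infinite order at $\theta_0$, and there are $\theta_n\to\theta_0$ with $\varrho(\theta_n)\ne a$. At these points $U_1(\varrho(\theta_n),\theta_n)=0$, so

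$$|U_1(a,\theta_n)|\le C|\varrho(\theta_n)-a|=O(|\theta_n-\theta_0|^l)\quad\text{for every }l.$$

This is impossible for a nonzero analytic function. Hence $U\equiv0$.

By (3), the complex-linear extension of $\ell$ vanishes on $|z|z^{-k}\bar z^{-l}$ for all $k,l\ge1$. It therefore vanishes on $|z|^{-1}P(1/z,1/\bar z)$ for every polynomial $P$. Inversion maps $\mathcal A$ diffeomorphically onto a closed annulus, on which polynomials are dense in $C^4$. Thus $\ell=0$, and the Hahn–Banach theorem completes the proof. □

We next describe the cost of one pair of neighbours. For $\xi\in\mathbb R^3$ near $0$ let

$$g_\xi(z)=(2+\xi_1)e^{\mathrm i\xi_2}-e^{\mathrm i(\xi_2-\xi_3)}z.$$

A dagger will exchange the last two coordinates of a vector, so that $g_\xi^{-1}=g_{\xi^\dagger}$. For $\phi,\phi'$ near $\psi^*$, let $r=\rho(\theta)$ be the curve near $\Gamma$ on which $\phi=\phi'\circ g_\xi^{-1}$. Define

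$$e(\phi,\phi';\xi)=\int_{-\pi/6}^{\pi/6}\int_{r_0}^{\rho(\theta)}\phi(re^{\mathrm i\theta})\,r\,dr\,d\theta,$$

$$W(\phi,\phi';\xi)=e(\phi,\phi';\xi)+e(\phi',\phi;\xi^\dagger).$$

These functions are of class $C^4$, as in Property 3.2.

Put $\zeta=e^{2\pi\mathrm i/N}$ and $\psi^s(z)=\psi(\zeta^sz)$. The points $v_s=\zeta^sRe^{\mathrm i\pi/6}$ are the vertices of the hexagons $\zeta^sH$. The quantities to be controlled are

$$J(\psi)=\Big(\big(\psi(v_s)\big)_{s},\ \big((W,\nabla_\xi W)(\psi^s,\psi^t;0)\big)_{s,t}\Big)\in\mathbb R^N\times Y.$$

Here $Y$ is the space of arrays of vectors $y_{st}\in\mathbb R^4$ with $y_{ts}=y_{st}^\dagger$. The map $J$ is of class $C^3$. Let $y^{\mathcal R}_{st}$ be $0$ if $(s,t)\in\mathcal R$, and $(1,0,0,0)$ otherwise.

PROPERTY 5.3: *There are convex polygons $F$, and also smooth regions $F$ of positive curvature, arbitrarily close to $F^*$ and with $\|\psi_F-\psi^*\|$ arbitrarily small, such that for some $\sigma>0$*

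$$J(\psi_F)=J(\psi^*)+\sigma\,(0,y^{\mathcal R}).\tag{5}$$

*Proof:* **Step 1. Derivatives of $W$.** All derivatives are taken at $\phi=\phi'=\psi^*$. Let $\Gamma_\xi$ be the separating curve; by symmetry, $\Gamma_0=\Gamma$. Let $n_1,n_2,n_3$ be its normal velocities with respect to $\xi_1,\xi_2,\xi_3$ at $\xi=0$.

The derivatives of $g_\xi^{-1}$ span the infinitesimal motions of the plane. So, up to a common positive factor, the $n_k(z)$ span the same space as the three functions of Property 5.1(b) evaluated at $\bar z$. They are therefore independent on every subsegment of $\Gamma$.

Let $Z=\{z\in\mathcal A:\operatorname{Re}z\le1,\ |\arg z|\le\pi/6\}$. Denote by $\mathsf D(h)\in\mathbb R^4$ the derivative of $(W,\nabla_\xi W)|_{\xi=0}$ in $\phi$ in the direction $h$. Denote by $\mathsf B(h,h')$ its mixed derivative in $\phi$ and $\phi'$.

If the support of $h$ misses $\Gamma$, then $h$ does not move the curve. In that case $\mathsf D(h)=(\int_Zh,0,0,0)$ and $\mathsf B(h,\cdot)=\mathsf B(\cdot,h)=0$.

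Now let $h,h'$ be supported in small discs centred at interior points of $\Gamma$. Near such points the two regions of integration in $W$ fit together, and the integrand is $\min(\phi,\phi'\circ g_\xi^{-1})$. Hence

$$\mathsf D(h)=\Big(\int_Zh,\ \int_\Gamma hn_1,\ \int_\Gamma hn_2,\ \int_\Gamma hn_3\Big),$$

and $\mathsf B(h,h')$ consists of the value and gradient at $\xi=0$ of

$$\int_{\Gamma_\xi}\frac{h\,(h'\circ g_\xi^{-1})}{|\nabla(\psi^*-\psi^*\circ g_\xi^{-1})|}\,ds.\tag{6}$$

The map $g_0(z)=2-z$ sends such a disc $O$ to its complex conjugate $O'$. Fix $h'$ supported in $O'$ and equal to $1$ near its centre. Then $h\mapsto\mathsf B(h,h')$ maps the functions supported near the centre of $O$ onto $\mathbb R^4$.

Indeed, if $h=0$ on $\Gamma$, then (6) has value zero. Its gradient consists of the integrals of $n_k\,\partial_1h$ against a fixed positive weight, and these three numbers are arbitrary. A nonnegative $h$ that is positive at the centre gives (6) a positive value.

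**Step 2. The range of $L=DJ(\psi^*)$.** The $(s,t)$ entry of $Lh$ is $\mathsf D(h^s)+\mathsf D(h^t)^\dagger$. So $L$ takes values in $\mathbb R^N\times Y_0$, where

$$Y_0=\{(p_s+p_t^\dagger)_{s,t}:\ p_s\in\mathbb R^4\}.$$

Call a disc $O$ as in Step 1 *admissible* if it lies in the upper half-plane and neither $O$ nor $O'$ meets a side $\zeta^s\Gamma$ with $s\ne0$. Each of these sides meets $\Gamma$ at most once. So there are arbitrarily many disjoint admissible discs, if they are small enough. Fix one, $O_0$.

A function supported in $\zeta^sO_0$ can produce any values of the last three coordinates of $\mathsf D(h^s)$, without changing those for the other labels.

The vertex $v_s$ belongs only to the sectors $\zeta^sZ$ and $\zeta^{s+m}Z$, whose interiors are disjoint. So the interior of $\zeta^sZ$ contains a disc meeting no other sector. A function supported there changes only the first coordinate of $\mathsf D(h^s)$.

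Call sums of functions of these two kinds *correctors*. We have shown that $L$ maps the correctors onto $\{0\}\times Y_0$. The values at the $v_s$ can also be prescribed freely, so the range of $L$ is $\mathbb R^N\times Y_0$.

**Step 3. The quadratic term.** The unmixed second derivatives of $W$ contribute arrays in $Y_0$. Therefore

$$\tfrac12D^2J(\psi^*)[h,h]\equiv\big(0,(\mathsf B(h^s,h^t))_{s,t}\big)\pmod{\operatorname{range}L}.$$

The space $Y$ is spanned by the arrays with a vector $p$ at $(s,t)$ and $p^\dagger$ at $(t,s)$, the two being added if $s=t$. Among these choose a basis $y_1,\dots,y_\nu$ of $Y$ modulo $Y_0$, with data $(s_k,t_k,p_k)$.

Take admissible discs $O_1,\dots,O_\nu$, disjoint from each other and from $O_0$. By Step 1 there is a pair of functions, supported in $O_k$ and $O_k'$, on which $\mathsf B$ equals $p_k$. Rotate them onto the sides $\zeta^{s_k}\Gamma$ and $\zeta^{t_k}\Gamma$ respectively. Then add correctors to obtain $h_k,h_k'\in\ker L$.

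By (6), two of these pieces interact only when they occupy conjugate discs on their sides. The disc $O_0'$ is never used, so the correctors contribute nothing to $\mathsf B$. For $h=\sum_k(x_kh_k+h_k')$ we get

$$\tfrac12D^2J(\psi^*)[h,h]\equiv\Big(0,\sum_kx_ky_k\Big)\pmod{\operatorname{range}L}.\tag{7}$$

**Step 4. An exact solution.** The map $L$ has finite rank. By Property 5.2, the functions $h_f$ are mapped onto its range, and those in $\ker L$ are dense in $\ker L$.

Choose $f_0,\dots,f_\nu$ with $h_{f_k}\in\ker L$, so that $h_{f_0}$ is close to $\sum_kh_k'$ and $h_{f_k}$ is close to $h_k$ for $k\ge1$. Choose functions $\hat f_l$ such that the vectors $Lh_{\hat f_l}$ form a basis of the range of $L$. Let $F(\tau,x,z)$ have the radial function

$$\varrho+\tau\Big(f_0+\sum_kx_kf_k\Big)+\tau^2\sum_lz_l\hat f_l.$$

The term of first order in $\tau$ of $J(\psi_F)$ vanishes. Hence

$$\Theta(\tau,x,z)=\tau^{-2}\big(J(\psi_{F(\tau,x,z)})-J(\psi^*)\big)$$

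extends to a $C^1$ map at $\tau=0$, with

$$\Theta(0,x,z)=\Theta_0(x)+\sum_lz_lLh_{\hat f_l}.$$

Here $\Theta_0$ is a polynomial of degree at most two. The second derivative of $\psi_F$ with respect to the radial function enters it only through $L$. So, modulo the range of $L$, the coefficients of $\Theta_0$ are as close as we wish to those of the linear isomorphism (7).

We can therefore solve $\Theta(0,x,z)=(0,y^{\mathcal R})$, first for $x$ in the quotient and then for $z$. At this solution the Jacobian in $(x,z)$ is block triangular and invertible. The implicit function theorem gives a solution with invertible Jacobian for every small $\tau>0$. This is (5) with $\sigma=\tau^2$, for a smooth region that tends to $F^*$ in $C^2$ as $\tau\to0$.

**Step 5. Polygons.** Fix such a $\tau$ and a small closed ball of parameters $(x,z)$ around the solution. Replace each $F(\tau,x,z)$ by its inscribed convex polygon with vertices in $n$ equally spaced directions. The expected distance of this polygon depends continuously on $(x,z)$. As $n\to\infty$, it converges in the norm $\|\cdot\|$ to that of $F(\tau,x,z)$, uniformly on the ball.

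A solution with invertible Jacobian has nonzero local Brouwer degree. It therefore persists for large $n$, which gives a polygon satisfying (5). □

*Proof of Theorem 5.1:* Take $F$ from Property 5.3, and put $\psi=\psi_F$ and $\epsilon=\|\psi-\psi^*\|$. By (5), $\sigma=O(\epsilon)$. Let

$$\lambda=\lambda^*,\qquad\mu=\mu^*+\int_B(\psi^*-\psi),$$

so that $\Lambda-\Lambda^*=E(\psi,\cdot)-E(\psi^*,\cdot)$. The constants below do not depend on $\epsilon$.

By (5), $\psi$ takes the same value at all the $v_s$. At an ideal star, the corners of the market area are therefore exactly those of the Voronoi cell. Near an ideal star, the difference

$$E(\psi,q_i)-\sum_je(\psi^{s_{ij}},\psi^{s_{ji}};\xi_{ij})$$

comes from six angular intervals of length $O(d_i)$, on which the two competing radii differ by $O(d_i)$. It thus vanishes with its gradient at the ideal star. The same holds for $\psi^*$, and the two differences are $O(\epsilon)$ apart in $C^2$.

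Fix a small neighbourhood of $\xi=0$ invariant under the dagger. Put

$$\hat e_{ij}=e(\psi^{s_{ij}},\psi^{s_{ji}};\xi_{ij})-e(\psi^*,\psi^*;\xi_{ij})$$

if $\xi_{ij}$ lies in this neighbourhood, and $\hat e_{ij}=0$ otherwise. When $d_i$ is below a fixed constant, the previous paragraph and (5) give

$$\Lambda(q_i)-\Lambda^*(q_i)=\sum_j\hat e_{ij}+O(\epsilon d_i^2),$$

$$\hat e_{ij}+\hat e_{ji}=\sigma\,\mathbf 1[(s_{ij},s_{ji})\notin\mathcal R]+O(\epsilon d_i^2).$$

For larger $d_i$ these relations also hold, since all their terms are $O(\epsilon)$.

Define the transfer $t_{ij}=t_{ij}^*+\frac12(\hat e_{ji}-\hat e_{ij})$. For small $\epsilon$, Property 5.1(c) yields

$$\Lambda(q_i)+\sum_jt_{ij}\ \ge\ \frac{\kappa^*}2d_i^2+\frac\sigma2\,\#\{j:(s_{ij},s_{ji})\notin\mathcal R\}.\tag{8}$$

The left side is zero when the right side is zero. For small $\epsilon$, Theorem 3.1 applies to these data and this transfer.

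Inequalities (2) and (8) prove assertion 1. If a periodic layout has $K=\lambda$, then $b(X)=0$, all $d_i$ vanish and all pairs of labels are in $\mathcal R$. Its Voronoi cells are regular hexagons of inradius $1$ centred at the pivots, so it is $\mathcal R$-perfect. This is assertion 3.

In an $\mathcal R$-perfect layout every facility is inner and the left side of (8) is zero. Sum it over the pivots in $D_T$. The transfers cancel except near the boundary, and so $K_T=\lambda T^2+O(T)$. This is assertion 2. □

We now apply the theorem to Wang tiles. These are unit squares with coloured sides, placed on $\mathbb Z^2$ without rotation so that adjacent colours agree. Number the tiles $0,\dots,m-1$, and write each label as $\tau+km$, with $\tau$ a tile and $k\in\mathbb Z_6$.

Let $\mathcal R$ consist of the following pairs $(\tau+km,\ \tau'+(k+3)m)$ and their reversals:

* for $k=0$, those in which $\tau'$ may stand to the right of $\tau$;
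* for $k=1$, those in which $\tau'$ may stand above $\tau$;
* for $k=2$, all pairs.

In a perfect layout each facility shows the labels $\tau+km$, $k=0,\dots,5$, of a single tile $\tau$. The shift by $3$ forces the direction $k=0$ to be the same for all facilities. Take the directions $k=0$ and $k=1$ as a basis of the lattice. Up to a motion of the plane, the perfect layouts are then exactly the Wang tilings, and periodic layouts correspond to periodic tilings.

COROLLARY 5.1: *For every $\mu>0$ there are convex polygons, arbitrarily small and arbitrarily close in shape to a disc, for which the rotation model has optimal layouts but no periodic optimal layout. For the same polygons, a lattice is optimal in the translation model.*

*Proof:* Jeandel and Rao [14] give eleven Wang tiles that tile the plane, but not periodically. Apply Theorem 5.1 with $N=66$. By assertions 1 and 2 the optimal cost is $\lambda$ and is attained. By assertion 3 no periodic layout attains it.

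As $a\to0$, $\mu^\circ$ tends to a positive limit. Rescaling to the given $\mu$ therefore gives arbitrarily small polygons, to which Corollary 4.1 applies. □

COROLLARY 5.2: *There are a fixed convex polygon, an opening cost and an integer $N$ for which the following problem is undecidable in the rotation model. Given finitely many facilities with pivots in $2\mathbb Z+2e^{\mathrm i\pi/3}\mathbb Z$ and angles in $(2\pi/N)\mathbb Z$, decide whether they belong to an optimal periodic layout.*

*Proof:* Take a Turing machine with a one-sided tape and a nonrecursive halting set. Use the usual tiles that write its successive configurations in successive rows [17], with a halted configuration copied upwards. Add frame tiles that form complete horizontal and vertical lines.

The colours of the frame impose three rules. Above a horizontal line, each vertical line is followed by an initial configuration, that is, the head on an input word followed by blanks. The head never enters a vertical line. Just below a horizontal line, a head must be in a halting state.

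For an input word, prescribe a crossing of two lines and, in the corner above and to its right, the initial configuration up to the first blank. If the machine halts, repeating a large framed rectangle gives a periodic tiling with this pattern. Conversely, in a periodic tiling the pattern lies in the corner of a finite framed rectangle, which records a halting computation.

Apply Theorem 5.1 to these tiles. Since they tile the plane, the optimal periodic layouts are exactly the periodic perfect ones. The facilities that encode the pattern thus belong to such a layout if and only if the machine halts. □

## 6. CONCLUDING REMARKS

For one facility, passing from a point to a region preserves the main features of the Weber problem [4]. For many small facilities with uniform demand and Euclidean distances, it preserves lattice optimality if the orientation is fixed. If the orientation is free, one convex polygon can rule out every periodic optimum.

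Our polygons come from an existence argument. Their vertices are real numbers satisfying finitely many equations, and we give no bound on the number of vertices. We do not claim that aperiodicity survives a perturbation of the shape. Periodic layouts approach the optimal cost as the period grows, although for the polygons of Corollary 5.1 they never attain it.

Two questions remain. The first is whether an open set of shapes, or a polygon with rational vertices, can force aperiodicity. The second is whether Corollary 4.1 holds for facilities of every size and for every gauge.
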